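\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\CZ}{\mathcal C_Z}
\newcommand{\CNL}{\mathcal C_{Z,NL}}
\DeclareMathOperator{\spec}{spec}

\title{Nonlinear network identifiability under Gaussian process noise of unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully excited networks with static additive interactions in which every node is also driven by unmeasured noise. The noise is centered and Gaussian, with an unknown and arbitrary covariance across nodes and time. The network starts at rest, the edge functions are continuous and vanish at zero, and the distribution of each measured output is assumed known for every excitation. We prove that these distributions determine the outputs that would be measured without noise. When no edge is linear and no node is isolated, it follows that the network is identifiable if and only if every node has a path to a measured node. The graph, which may contain cycles, is then identified as well. In particular, the sink condition of Vizuete and Hendrickx for noise-free acyclic networks remains necessary and sufficient under such noise. The result can fail for non-Gaussian noise, but among networks with polynomial edges it holds for any centered noise with finite moments of all orders.
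\end{abstract}

\section{Introduction}

Sensors can usually be placed on only a few nodes of a large network, and one would like to know beforehand whether they reveal the dynamics of all the edges. For linear networks, this identifiability question has been answered in several settings by rank and graph conditions \cite{weerts,hgb}. Unmeasured disturbances are no obstacle there: by superposition, the mean response to a known excitation is the noise-free response.

The nonlinear question was raised by Vizuete and Hendrickx \cite{static}. Their main theorem states that a fully excited directed acyclic graph, whose edges carry static analytic functions that vanish at zero and are not linear, is identifiable exactly when its sinks are measured. In \cite{full} they extended it to twice continuously differentiable functions with finite memory, and to graphs with cycles for additively separable functions and a network initially at rest. Other works treat partial excitation \cite{partial}, non-additive interactions \cite{nonadd}, nonlinearities in the nodes \cite{vanelli} and continuous time \cite{cont}. All these identifiability conditions take the noise-free input--output map as given.

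In a nonlinear network, averaging repeated experiments does not provide this map. A disturbance at an unmeasured node passes through unknown nonlinearities before it reaches a sensor, so it changes the mean response, and its effect can be mistaken for a different edge function. The resulting bias is well known for Wiener systems \cite{hlw}. For a single edge, the problem is known in statistics as regression with Berkson errors, where the standard approaches use a known error distribution \cite{dhq}, a parametric model \cite{huwang,wang}, or a second observed variable acting as an instrument \cite{schennach}. The last of these suggests that a noisy network might need additional sensors.

We show that it does not, for the static model with full excitation, zero initial state and centered Gaussian noise. No knowledge of the covariance is required: the noise may be colored, correlated between nodes, nonstationary or degenerate. Our central result (Theorem~\ref{thm:removal}) is that, for continuous edge functions vanishing at zero, the distributions of a measured output under all excitations determine its noise-free map. When in addition no edge is linear, we deduce a necessary and sufficient condition on the measured nodes, for any digraph without isolated nodes and without prior knowledge of the topology (Theorem~\ref{thm:main}). The main theorem of \cite{static} is the case of zero noise, analytic functions and a known acyclic graph. To our knowledge, this is the first such condition for unknown nonlinear edges under process noise. We do not treat the edges with non-separable memory that \cite{full} allows in the noise-free acyclic case.

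Unfolding a network in time comes from \cite{full}, and the noise-free part of our argument (Proposition~\ref{prop:noisefree}) is adapted from \cite{static,full}. The new part is the removal of the noise, which rests on Fourier and complex analysis.

\section{Problem formulation}

\subsection{Model class}

Let $G$ be a digraph on $V=\{1,\ldots,n\}$, possibly with cycles and self-loops, and let $\mathcal N_i$ be the set of in-neighbors of $i$. We fix a horizon $K\ge n+1$. The outputs satisfy $y_i^0=0$ and
\begin{equation}\label{eq:model}
y_i^k=\sum_{j\in\mathcal N_i}f_{i,j}(y_j^{k-1})+u_i^{k-1}+w_i^{k-1},\quad 1\le k\le K.
\end{equation}
The excitation $u=(u_i^k)\in\R^{nK}$ is deterministic and known. The noise $w=(w_i^k)\in\R^{nK}$ is not measured, and its law does not depend on $u$. We set $f_{i,j}=0$ for $j\notin\mathcal N_i$. Except in Section~\ref{sec:nongauss}, the following assumption is in force.

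\begin{assumption}\label{ass:gauss}
The vector $w$ is Gaussian with zero mean. Its covariance is an unknown positive semidefinite matrix.
\end{assumption}

If $G$ is acyclic, $y_i^K$ does not depend on the initial state. If moreover $w=0$, we recover the model of \cite{static}.

\begin{definition}[Classes of functions]
The class $\CZ$ consists of the continuous functions $f:\R\to\R$ with $f(0)=0$. The class $\CNL$ consists of those that are not linear. The zero function counts as linear.
\end{definition}

These classes contain the analytic classes $\mathcal F_Z$ and $\mathcal F_{Z,NL}$ of \cite{static}, respectively. No growth condition is imposed, so the outputs need not have a mean. Already without noise, constant terms and linear edges can destroy identifiability \cite{static,full}.

\subsection{Identifiability}

As in \cite{static}, we ask what can be deduced from ideal data. Here the data are probability distributions.

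\begin{definition}[Measured laws]
Given a set $\mathcal N^m$ of measured nodes, the measured laws are the laws of the real random variables $y_i^K$, for all $i\in\mathcal N^m$ and all $u\in\R^{nK}$.
\end{definition}

\begin{definition}[Identifiability under Gaussian noise]
The digraph $G$ is identifiable under Gaussian noise in a class $\mathcal F$ if any two models \eqref{eq:model} on $G$ that have edge functions in $\mathcal F$, satisfy Assumption~\ref{ass:gauss} and have the same measured laws, have the same edge functions. Their noise covariances are allowed to differ.
\end{definition}

Throughout, a tilde marks the objects of the second model, and paths and walks may have length zero.

\subsection{First results}

\begin{proposition}[Necessary measurements]\label{prop:nec}
Suppose that $G$ has no isolated node and that some node has no path to $\mathcal N^m$. Then $G$ is not identifiable under Gaussian noise in $\CNL$, nor in $\mathcal F_{Z,NL}$.
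\end{proposition}
\begin{proof}
The set of nodes with no path to $\mathcal N^m$ contains the out-neighbors of its elements. Since no node is isolated, it contains a node with an incoming edge. Doubling the function on that edge changes no measured output at any time.
\end{proof}

For sufficiency, the mean response is not enough.

\begin{example}[Biased mean]
Take a single edge from node 1 to node 2, with $f_{2,1}(x)=x^3$ and $w_1^k$ of variance $\sigma^2>0$. Then
$$
\E\,y_2^K=u_2^{K-1}+(u_1^{K-2})^3+3\sigma^2u_1^{K-2}.
$$
This is exactly the output of the noise-free network with $\tilde f_{2,1}(x)=x^3+3\sigma^2x$. Applied to averaged data, the theorem of \cite{static} thus yields a unique but wrong network.
\end{example}

\section{Functions of one variable}

\subsection{Gaussian noise in the frequency domain}

Write $\hat\psi(\xi)=\int\psi(v)e^{-\ii\xi\cdot v}dv$. Let $\T_m$ be the space of Schwartz functions on $\R^m$ whose Fourier transform has compact support. It is translation invariant and dense in $L^1(\R^m)$. For a real polynomial $q$, define $M_q:\T_m\to\T_m$ by
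$$
\widehat{M_q\psi}=e^{q}\hat\psi .
$$
This map is bijective and commutes with translations.

\begin{definition}[Related functions]
For bounded continuous $h,\tilde h:\R^m\to\C$, we write $h\sim_q\tilde h$ if there is $c\in\C\setminus\{0\}$ such that
\begin{equation}\label{eq:rel}
\psi*\tilde h=c\,(M_q\psi)*h\quad\text{for all }\psi\in\T_m .
\end{equation}
\end{definition}

In terms of distributions, the Fourier transform of $\tilde h$ is $c\,e^q\hat h$. The constant term of $q$ is irrelevant, and $h\sim_q\tilde h$ is equivalent to $\tilde h\sim_{-q}h$. The relation arises, with $q$ quadratic, when a Gaussian smoothing of $h$ equals another Gaussian smoothing of $\tilde h$.

The spectrum $\spec h$ is the support of the distribution $\hat h$. We use Wiener's theorem in the following form \cite[Theorem~9.3]{rudin}: if $h\in L^\infty(\R)$ and $\mu\in L^1(\R)$, then
\begin{equation}\label{eq:wiener}
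\mu*h=0\quad\Longrightarrow\quad\hat\mu=0\ \text{ on }\spec h .
\end{equation}

\subsection{Functions of modulus one}

Edge functions will appear as phases of complex exponentials. The next two lemmas restrict the ways in which such exponentials can be related.

\begin{lemma}[Quadratic term]\label{lem:one}
Let $\varphi,\tilde\varphi\in\CZ$.
\begin{enumerate}
\item If $\varphi(s)=\lambda s$, then $\spec e^{\ii\varphi}=\{\lambda\}$. If $\varphi$ is not linear, then $\spec e^{\ii\varphi}$ is unbounded.
\item Suppose that $e^{\ii\varphi}\sim_qe^{\ii\tilde\varphi}$ with $q(\eta)=\alpha\eta^2+\beta\eta$. If $\varphi$ is linear, or if $\alpha=\beta=0$, then $\tilde\varphi=\varphi$. If $\varphi$ is not linear, then $\alpha=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

The coefficient $\beta$ will come from correlations between different noise samples. Unlike $\alpha$, it need not vanish.

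\begin{example}[Imaginary shift]
Let $\varphi(s)=2\arctan(e^s)-\pi/2$. Then $e^{\ii\varphi(s)}$ is a constant multiple of $(1+\ii e^s)/(1-\ii e^s)$. This function is bounded and holomorphic for $0\le\operatorname{Im}s\le\pi$, and the shift $s\mapsto s+\ii\pi$ turns it into its reciprocal. Hence $e^{\ii\varphi}\sim_qe^{-\ii\varphi}$ with $q(\eta)=-\pi\eta$.
\end{example}

However, such shifts are bounded when the phase ranges over a finite-dimensional space.

\begin{lemma}[Linear term]\label{lem:strip}
Let $\mathcal V$ be a finite-dimensional subspace of $\CZ$. There is a constant $C_{\mathcal V}$ with the following property. If $\varphi\in\mathcal V$ is not linear, $\tilde\varphi\in\CZ$, and $e^{\ii\varphi}\sim_qe^{\ii\tilde\varphi}$ with $q(\eta)=\beta\eta$, then $|\beta|\le C_{\mathcal V}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:strip}.
\end{proof}

\section{Directed acyclic graphs}

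We now study acyclic networks without delays. Section~\ref{sec:general} reduces \eqref{eq:model} to this case.

\subsection{Cascades and their frequencies}

\begin{definition}[Cascade]
A cascade of size $N$ is a family of functions $g_{a,b}\in\CZ$, $1\le b<a\le N$. For an input $v\in\R^N$, its states are
$$
x_a=v_a+\sum_{b<a}g_{a,b}(x_b),\qquad a=1,\ldots,N,
$$
and its output is $R(v)=x_N$.
\end{definition}

Let $g_b=(g_{a,b})_{a>b}:\R\to\R^{N-b}$, and let $R_b(v_b,\ldots,v_N)$ be the output when $v_1=\cdots=v_{b-1}=0$. This is the output of the cascade on the indices $b,\ldots,N$. We have $R_1=R$, $R_N(s)=s$, and
\begin{equation}\label{eq:rec}
R_b(s,v')=R_{b+1}(v'+g_b(s)),\quad s\in\R,\ v'\in\R^{N-b}.
\end{equation}

We define subspaces $L_b$ and subsets $S_b$ of $\R^{N-b+1}$, starting from $L_N=S_N=\R$. An index $b<N$ is \emph{free} if the function $\xi\cdot g_b$ is not linear for some $\xi\in L_{b+1}$. We set
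\begin{align*}
L_b&=\begin{cases}\R\times L_{b+1}&\text{if $b$ is free},\\
\{(\xi\cdot g_b(1),\xi):\xi\in L_{b+1}\}&\text{otherwise},\end{cases}\\
S_b&=\{(\eta,\xi):\xi\in S_{b+1},\ \eta\in\spec e^{\ii\xi\cdot g_b}\}.
\end{align*}
If $b$ is free, the vectors $\xi\in L_{b+1}$ for which $\xi\cdot g_b$ is linear form a proper subspace. We fix a nonzero linear form $\nu_b$ on $L_{b+1}$ that vanishes on it, so that
\begin{equation}\label{eq:nu}
\nu_b(\xi)\ne0\quad\Longrightarrow\quad\xi\cdot g_b\text{ is not linear}.
\end{equation}

\begin{lemma}[Frequencies of a cascade]\label{lem:freq}
For every $b$:
\begin{enumerate}
\item $R_b$ is invariant under translations by $L_b^\perp$.
\item $S_b\subseteq L_b$. Given $M>0$ and finitely many nonzero linear forms on $L_b$, there is a point of $S_b$ at which all of them exceed $M$ in absolute value. In particular, $S_b$ spans $L_b$.
\end{enumerate}
\end{lemma}
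\begin{proof}
Both claims are clear for $b=N$. Assume them for $b+1$.

Suppose that $b$ is not free, and let $\lambda=g_b(1)$. Then $g_b(s)-s\lambda\in L_{b+1}^\perp$, so \eqref{eq:rec} gives $R_b(s,v')=R_{b+1}(v'+s\lambda)$. Since $(s,v')\in L_b^\perp$ means $v'+s\lambda\in L_{b+1}^\perp$, the first claim follows. By Lemma~\ref{lem:one}, the isomorphism $\xi\mapsto(\xi\cdot\lambda,\xi)$ from $L_{b+1}$ to $L_b$ maps $S_{b+1}$ onto $S_b$. This gives the second claim.

Suppose that $b$ is free. Then $L_b^\perp=\{0\}\times L_{b+1}^\perp$, so the first claim follows from \eqref{eq:rec}, and $S_b\subseteq L_b$ is immediate. Write the given forms as $c_j\eta+\ell_j(\xi)$. By induction, there is $\xi\in S_{b+1}$ with $\nu_b(\xi)\ne0$ and with $|\ell_j(\xi)|>M$ for every $j$ such that $c_j=0$. By \eqref{eq:nu} and Lemma~\ref{lem:one}, $\spec e^{\ii\xi\cdot g_b}$ is unbounded. Choosing $\eta$ in it with $|\eta|$ large takes care of the forms with $c_j\ne0$.
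\end{proof}

The next lemma eliminates the last variable from a relation. It does not require the functions $A$ and $\tilde A$ to be equal.

\begin{lemma}[Elimination of a variable]\label{lem:elim}
Let $A,\tilde A:\R\to\C$ and $B,\tilde B:\R^m\to\C$ be continuous with modulus one, and let $Z,\tilde Z:\R^m\to\R$ be continuous. Suppose that, as functions of $(v,s)\in\R^{m+1}$,
$$
B(v)A(s+Z(v))\ \sim_q\ \tilde B(v)\tilde A(s+\tilde Z(v)).
$$
Then, for every $\eta\in\spec A$,
$$
Be^{\ii\eta Z}\ \sim_{q(\cdot,\eta)}\ \tilde Be^{\ii\eta\tilde Z}.
$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:elim}.
\end{proof}

\subsection{Removal of the noise}

We can now describe exactly when two noisy cascades are indistinguishable. Linear and zero edges are allowed in both.

\begin{theorem}[Removal of Gaussian noise]\label{thm:removal}
Let $R,\tilde R$ be the outputs of two cascades of size $N$, and let $L_1$ be the subspace associated with the first. Let $W,\tilde W$ be centered Gaussian vectors in $\R^N$ with covariances $\Sigma,\tilde\Sigma$. The following are equivalent:
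\begin{enumerate}
\item $R(v+W)$ and $\tilde R(v+\tilde W)$ have the same law for every $v\in\R^N$.
\item $R=\tilde R$, and $\xi^\top\Sigma\xi=\xi^\top\tilde\Sigma\xi$ for every $\xi\in L_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:freq}, $R(v)$ depends only on the orthogonal projection of $v$ on $L_1$. Under 2), the projections of $W$ and $\tilde W$ have the same law, so 1) holds.

Conversely, assume 1). Let $\gamma,\tilde\gamma$ be the laws of $W,\tilde W$, and let $Q(\xi)=\frac12\xi^\top(\tilde\Sigma-\Sigma)\xi$. Equality of the characteristic functions gives $\tilde\gamma*e^{\ii\theta\tilde R}=\gamma*e^{\ii\theta R}$ for all $\theta\in\R$. Given $\psi\in\T_N$, convolve both sides with the element of $\T_N$ whose transform is $\hat\psi(\xi)e^{\xi^\top\tilde\Sigma\xi/2}$. We obtain
\begin{equation}\label{eq:hyp}
\psi*e^{\ii\theta\tilde R}=(M_Q\psi)*e^{\ii\theta R},\quad\psi\in\T_N,\ \theta\in\R .
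\end{equation}
We prove by induction on $N$ that, for any real quadratic form $Q$, \eqref{eq:hyp} implies $R=\tilde R$ and $Q=0$ on $L_1$. For $N=1$, we have $R(s)=\tilde R(s)=s$, and \eqref{eq:hyp} reads $e^{Q(\theta)}=1$. Let $N\ge2$.

\emph{Step 1: reduction to the first index.} For $b<N$ and $\xi=(\xi_{b+1},\ldots,\xi_N)$, define
$$
h_{b,\xi}(v_1,\ldots,v_b)=\exp\Big(\ii\sum_{p\le b}\sum_{a>b}\xi_a\,g_{a,p}(x_p)\Big),
$$
and define $\tilde h_{b,\xi}$ in the same way from the second cascade. We claim that
\begin{equation}\label{eq:chain}
h_{b,\xi}\sim_{Q(\cdot,\xi)}\tilde h_{b,\xi}\quad\text{for all }\xi\in S_{b+1}.
\end{equation}
For $b=N-1$, apply Lemma~\ref{lem:elim} to \eqref{eq:hyp} with $A(s)=e^{\ii\theta s}$, $B=1$, $Z=x_N-v_N$ and $\eta=\theta$. Suppose that \eqref{eq:chain} holds for some $b\ge2$. We have $h_{b,\xi}=B\cdot A(v_b+Z)$, where $A=e^{\ii\xi\cdot g_b}$, $Z=x_b-v_b$, and $B$ collects the factors with $p<b$. The functions $B$ and $Z$ depend only on $v_1,\ldots,v_{b-1}$, and $Be^{\ii\eta Z}=h_{b-1,(\eta,\xi)}$. The same holds for the second cascade, so Lemma~\ref{lem:elim} gives \eqref{eq:chain} for $b-1$.

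Write $Q(\eta,\xi)=\alpha\eta^2+\beta(\xi)\eta+Q(0,\xi)$, where $\xi\in\R^{N-1}$ and $\beta$ is a linear form. For $b=1$, \eqref{eq:chain} becomes
\begin{equation}\label{eq:first}
e^{\ii\xi\cdot g_1}\sim_{\alpha\eta^2+\beta(\xi)\eta}e^{\ii\xi\cdot\tilde g_1}\quad\text{for all }\xi\in S_2 .
\end{equation}

\emph{Step 2: edges and noise at the first index.} We show that there is a quadratic form $Q_2$ on $\R^{N-1}$ such that
\begin{align}
Q(\eta,\xi)&=Q_2(\xi)&&\text{for all }(\eta,\xi)\in L_1,\label{eq:Q2}\\
\xi\cdot g_1&=\xi\cdot\tilde g_1&&\text{for all }\xi\in S_2.\label{eq:g1}
\end{align}
If the index 1 is not free, take $Q_2(\xi)=Q(\xi\cdot g_1(1),\xi)$. Then \eqref{eq:Q2} holds by the definition of $L_1$. Since $\xi\cdot g_1$ is linear for $\xi\in S_2$, \eqref{eq:g1} follows from \eqref{eq:first} and Lemma~\ref{lem:one}.

Suppose that the index 1 is free. By Lemma~\ref{lem:freq}, some $\xi\in S_2$ has $\nu_1(\xi)\ne0$. Then \eqref{eq:nu}, \eqref{eq:first} and Lemma~\ref{lem:one} give $\alpha=0$. If $\beta$ were not identically zero on $L_2$, Lemma~\ref{lem:freq} would provide points $\xi\in S_2$ with $\nu_1(\xi)\ne0$ and $|\beta(\xi)|$ arbitrarily large. This contradicts Lemma~\ref{lem:strip} for the space $\mathcal V$ spanned by $g_{2,1},\ldots,g_{N,1}$. Hence $\beta=0$ on $L_2$. Now \eqref{eq:Q2} holds with $Q_2(\xi)=Q(0,\xi)$, and \eqref{eq:g1} follows from Lemma~\ref{lem:one}.

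\emph{Step 3: deletion of the first index.} The function $e^{\ii\theta R}$ is invariant under $L_1^\perp$. Integrating first over $L_1^\perp$, we see that $\chi*e^{\ii\theta R}$ depends on $\chi\in\T_N$ only through the restriction of $\hat\chi$ to $L_1$. By \eqref{eq:Q2}, we may therefore replace $Q$ in \eqref{eq:hyp} by the form $(\eta,\xi)\mapsto Q_2(\xi)$.

Fix $\rho\in\T_1$ with $\int\rho=1$, and let $\rho_\epsilon(s)=\rho(s/\epsilon)/\epsilon$. Apply the modified identity to $\rho_\epsilon(s)\psi(v')$ with $\psi\in\T_{N-1}$, evaluate it at $s=0$, and let $\epsilon\to0$. By continuity and dominated convergence,
$$
\psi*e^{\ii\theta\tilde R_2}=(M_{Q_2}\psi)*e^{\ii\theta R_2}.
$$
The induction hypothesis gives $R_2=\tilde R_2$ and $Q_2=0$ on $L_2$. By \eqref{eq:Q2}, $Q=0$ on $L_1$. Finally, since $S_2$ spans $L_2$, \eqref{eq:g1} shows that $\tilde g_1(s)-g_1(s)\in L_2^\perp$ for all $s$. By \eqref{eq:rec} and Lemma~\ref{lem:freq},
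$$
\tilde R(s,v')=R_2(v'+\tilde g_1(s))=R_2(v'+g_1(s))=R(s,v').
$$
This completes the induction.
\end{proof}

\subsection{Cascades without linear edges}

Draw an edge from $b$ to $a$ when $g_{a,b}\ne0$, and call an index \emph{active} if it has a path to $N$. The second part of the next proposition follows the periodicity argument of \cite{static,full}, written without derivatives.

\begin{proposition}[Noise-free cascades]\label{prop:noisefree}
Consider a cascade whose nonzero functions all belong to $\CNL$.
\begin{enumerate}
\item $L_1$ is spanned by the coordinate vectors of the active indices.
\item If any other cascade of the same size satisfies $\tilde R=R$, then $\tilde g_{a,b}=g_{a,b}$ for every active $a$ and every $b<a$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Suppose that $L_{b+1}$ is spanned by the coordinate vectors of the active indices $a>b$, as is true for $b=N-1$. If $b$ is active, then $g_{a,b}$ is not linear for some active $a$, so $b$ is free. Otherwise $\xi\cdot g_b=0$ for all $\xi\in L_{b+1}$, so $L_b=\{0\}\times L_{b+1}$. The claim follows by downward induction.

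2) Suppose that $x_a=\tilde x_a$ as functions of $v$. We show, for $b=a-1,\ldots,1$ in turn, that $g_{a,b}=\tilde g_{a,b}$, and that $x_b=\tilde x_b$ if $g_{a,b}\ne0$. Starting from $a=N$, this proves the claim.

Once the larger indices have been treated, their terms cancel in $x_a=\tilde x_a$, which leaves
\begin{equation}\label{eq:cancel}
\sum_{p\le b}g_{a,p}(x_p)=\sum_{p\le b}\tilde g_{a,p}(\tilde x_p).
\end{equation}
Setting $v_1=\cdots=v_{b-1}=0$ gives $g_{a,b}=\tilde g_{a,b}=:g$. Suppose that $g\ne0$, and let $P$ be the additive group of those $\delta\in\R$ for which $g(\cdot+\delta)-g$ is constant. Only the terms with $p=b$ in \eqref{eq:cancel} depend on $v_b$. Hence $x_b-\tilde x_b$, which is a continuous function of $v_1,\ldots,v_{b-1}$ vanishing at the origin, takes its values in $P$. If it were not identically zero, $P$ would contain an interval, and thus $P=\R$. The continuous function $g$ would then satisfy $g(s+\delta)=g(s)+g(\delta)$ for all $s,\delta$, and would be linear. Therefore $x_b=\tilde x_b$.
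\end{proof}

\section{General digraphs}\label{sec:general}

Fix a node $i$ of \eqref{eq:model}. List the pairs $(j,k)$, with $j\in V$ and $1\le k<K$, by increasing $k$, and append $(i,K)$. On these indices, define a cascade by
\begin{equation}\label{eq:unfold}
g_{(j,k),(l,k-1)}=f_{j,l},
\end{equation}
all other functions being zero. With $v_{(j,k)}=u_j^{k-1}$ and $W_{(j,k)}=w_j^{k-1}$, we have $y_i^K=R(v+W)$. The list of indices does not depend on $G$, so Theorem~\ref{thm:removal} applies to any two models on $V$.

\begin{corollary}[Noise-free response]\label{cor:transfer}
Consider two models \eqref{eq:model} on $V$, with possibly different graphs, that have edge functions in $\CZ$ and satisfy Assumption~\ref{ass:gauss}. If $y_i^K$ and $\tilde y_i^K$ have the same law for every $u$, then the maps $u\mapsto y_i^K$ and $u\mapsto\tilde y_i^K$ obtained for zero noise coincide.
\end{corollary}

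Thus any set of measured nodes that identifies \eqref{eq:model} without noise, in a subclass of $\CZ$, also does so under Gaussian noise. This applies for instance to the result of \cite{static} on trees, where linear edges are allowed. Without linear edges we obtain our main identifiability condition.

\begin{theorem}[Identifiability under Gaussian noise]\label{thm:main}
A digraph $G$ without isolated nodes is identifiable under Gaussian noise in the class $\CNL$ if and only if every node has a path to a measured node. For an acyclic graph, this means that all the sinks are measured.

More precisely, suppose that the condition holds and that the edge functions of $G$ are in $\CNL$. Let a second model on $V$, with any graph and with edge functions in $\CZ$, have the same measured laws. If both models satisfy Assumption~\ref{ass:gauss}, then:
\begin{enumerate}
\item $\tilde f_{j,l}=f_{j,l}$ for all $j,l\in V$.
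\item $\E[\tilde w_j^k\tilde w_l^{k'}]=\E[w_j^kw_l^{k'}]$ whenever there are walks of lengths $K-1-k$ and $K-1-k'$ from $j$ and $l$, respectively, to the same measured node.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity is Proposition~\ref{prop:nec}. For each measured node $i$, Theorem~\ref{thm:removal} shows that the cascades \eqref{eq:unfold} of the two models have the same output, and that their noise covariances agree as quadratic forms on $L_1$. An index $(j,k)$ is active exactly when $G$ has a walk of length $K-k$ from $j$ to $i$. Hence 2) follows from the first part of Proposition~\ref{prop:noisefree}.

Given $j\in V$, choose a measured node $i$ and a path from $j$ to $i$, of length $d\le n-1$. The index $(j,K-d)$ is active, and $K-d\ge2$, so $(l,K-d-1)$ is an index for every $l\in V$. The second part of Proposition~\ref{prop:noisefree} gives $\tilde f_{j,l}=f_{j,l}$.
\end{proof}

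\begin{remark}[Separation of the noise sources]
If the variances of the noise are known to be constant in time, 2) identifies the variance at every node. With linear edges this already fails for one edge $f_{2,1}(x)=\lambda x$ and independent noises, where the sink reveals only $\lambda^2\sigma_1^2+\sigma_2^2$.
\end{remark}

\begin{remark}[Sensor noise and small excitations]
A centered additive error on $y_i^K$, jointly Gaussian with $w$, can be absorbed in $w_i^{K-1}$, so 1) remains true with such sensors. Also, if both noise covariances are nonsingular, then $\E\,e^{\ii\theta y_i^K}$ is a real analytic function of $u$ in both models. It is then enough that the measured laws agree for $u$ in a nonempty open set, however small.
\end{remark}

\section{Non-Gaussian noise}\label{sec:nongauss}

The Gaussian assumption cannot be dropped from Theorem~\ref{thm:main}. In the next two examples there is one edge, from node 1 to node 2, the samples $w_1^k$ are independent and identically distributed, and $w_2=0$.

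\begin{example}[Nearly Gaussian noise]
Let $w_1^k$ be the sum of a standard Gaussian variable and an independent variable uniform on $[-\epsilon,\epsilon]$. Then $y_1^k$ is uniform modulo $2\epsilon$ for every excitation and every $k\ge1$. The analytic functions $\sin(\pi x/\epsilon)$ and $-\sin(\pi x/\epsilon)$ therefore give the same measured laws, for any $\epsilon>0$.
\end{example}

\begin{example}[Unknown noise law]
Let $\kappa\ne0$ be smooth with support in $(-\frac12,\frac12)$, let $D=\{-4,-1,5\}$, and set
$$
f(x)=\sum_{d\in D}\kappa(x-d),\qquad\tilde f(x)=\sum_{d\in D}\kappa(x+d).
$$
Let $w_1^k$ be uniform on $D$ and $\tilde w_1^k$ uniform on $-D$. Both are centered. For every bounded $\Phi$ with $\Phi(0)=0$, the expectations of $\Phi(f(s+w_1^k))$ and $\Phi(\tilde f(s+\tilde w_1^k))$ both equal $\frac13\sum_{d,d'\in D}\Phi(\kappa(s+d-d'))$. Hence the measured laws agree. Since $1+z+z^3$ has no root of modulus one, the characteristic functions of these noises never vanish. The ambiguity thus comes from not knowing the law of the noise.
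\end{example}

For polynomial edges, the shape of the noise is irrelevant. The regression problem for one polynomial edge is studied in \cite{huwang}.

\begin{proposition}[Polynomial edges]
Consider two models \eqref{eq:model} on $V$ whose edge functions are polynomials vanishing at zero, and whose noises are centered with finite moments of all orders and otherwise arbitrary joint laws. Suppose that in the first model every edge has degree at least two and every node has a path to a measured node. If the measured laws agree, then $\tilde f_{i,j}=f_{i,j}$ for all $i,j\in V$.
\end{proposition}
\begin{proof}
Say that $(i,k)$ is matched with offset $c\in\R$ if $\tilde y_i^k$ has the law of $y_i^k+c$ for every $u$. Suppose that this holds with $k\ge2$. Fix $u$ and $j$, and add $s$ to $u_j^{k-2}$. Then $y_i^k=f_{i,j}(s+Y)+X$, where $Y$ is the original $y_j^{k-1}$ and $X$ does not depend on $s$. The same holds in the second model, so
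\begin{equation}\label{eq:mean}
\E\tilde f_{i,j}(s+\tilde Y)-\E f_{i,j}(s+Y)\ \text{ is constant in }s .
\end{equation}
Hence $f_{i,j}$ and $\tilde f_{i,j}$ are both zero, or have the same leading term $ax^d$ with $d\ge2$. In the latter case, let $a',\tilde a'$ be their coefficients of $x^{d-1}$. As $s\to\infty$,
$$
\frac{y_i^k-as^d}{d\,a\,s^{d-1}}\longrightarrow Y+\frac{a'}{da}\quad\text{almost surely},
$$
and likewise in the second model. Thus $(j,k-1)$ is matched with offset $c_j=(a'-\tilde a')/(da)$. By \eqref{eq:mean}, the polynomial $\tilde f_{i,j}(x+c_j)-f_{i,j}(x)$ is then constant, equal to $\tilde f_{i,j}(c_j)$. Taking means in \eqref{eq:model} gives $c=\sum_{j\in\mathcal N_i}\tilde f_{i,j}(c_j)$.

A matched pair with $k=1$ has offset zero, because the noises are centered. By induction on $k$, all offsets are zero. Hence $\tilde f_{i,j}=f_{i,j}$ for all $j$ whenever $(i,k)$ is matched for some $k\ge2$. Finally, a node $i$ with a path of length $r\le n-1$ to a measured node has $(i,K-r)$ matched, and $K-r\ge2$.
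\end{proof}

\section{Conclusions and future work}

For fully excited static networks started at rest, with continuous edges vanishing at zero, centered Gaussian process noise of unknown covariance requires no additional sensor. When no edge is linear, it suffices that every node has a path to a measured node, and the topology is recovered together with the edge functions.

These are uniqueness results for exactly known laws, and they give no bound on the number of experiments needed for a given accuracy. Edges that are sums of functions of single delayed outputs also unfold into cascades, so Theorem~\ref{thm:removal} covers them, but non-separable memory is left open. So are partial excitation and the determination of the non-Gaussian noise families for which Theorem~\ref{thm:main} holds.

\appendix

We write $z=s+\ii t$. By the Paley--Wiener estimates, every $\psi\in\T_1$ is entire and satisfies $\int|\psi(s+\ii t)|\,ds\le Ce^{C|t|}$ for some $C$. Hence, if $|h|\le1$, then $\psi*h$ extends to an entire function with
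\begin{equation}\label{eq:pw}
|(\psi*h)(s+\ii t)|\le Ce^{C|t|}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}

We begin with an observation that uses Hadamard's factorization as in Cram\'er's theorem on Gaussian laws \cite{cramer}.

\emph{If $\varphi\in\CZ$ and $e^{\ii\varphi}$ extends to an entire function $H$ with $|H(s+\ii t)|\le Ce^{Ct^2}$, then $\varphi$ is linear.}

Indeed, $H(z)\overline{H(\bar z)}=1$ holds on $\R$, hence on $\C$, so $H$ has no zeros. Since its order is at most two, $H(z)=\exp\ii(p_0+p_1z+p_2z^2)$. The coefficients are real because $|H|=1$ on $\R$. As $|H(s+\ii)|=e^{-p_1-2p_2s}$ is bounded, $p_2=0$. Continuity and $\varphi(0)=0$ give $\varphi(s)=p_1s$.

1) The linear case is clear. If $h=e^{\ii\varphi}$ has bounded spectrum, then $h=\psi*h$ for any $\psi\in\T_1$ with $\hat\psi=1$ near $\spec h$. By \eqref{eq:pw} and the observation, $\varphi$ is linear.

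2) If $\varphi(s)=\lambda s$, then \eqref{eq:rel} gives $e^{\ii\tilde\varphi}=ce^{q(\lambda)}e^{\ii\varphi}$. If $q=0$, it gives $e^{\ii\tilde\varphi}=ce^{\ii\varphi}$. In both cases the continuous function $\tilde\varphi-\varphi$ is constant modulo $2\pi$ and vanishes at zero, so $\tilde\varphi=\varphi$. By symmetry, $\varphi$ is linear if and only if $\tilde\varphi$ is.

Suppose that $\alpha<0$. Then $e^q$ is the Fourier transform of
$$
\Gamma(s)=(4\pi|\alpha|)^{-1/2}\exp\big(-(s-\ii\beta)^2/(4|\alpha|)\big),
$$
so $e^{\ii\tilde\varphi}=c\,\Gamma*e^{\ii\varphi}$. The right side is entire, with modulus at most $|c|\exp((t-\beta)^2/(4|\alpha|))$ at $s+\ii t$. By the observation $\tilde\varphi$ is linear, and hence so is $\varphi$. If $\alpha>0$, exchange $\varphi$ and $\tilde\varphi$ and replace $q$ by $-q$.

\subsection{Proof of Lemma~\ref{lem:strip}}\label{app:strip}

\emph{Step 1: extension to a strip.} Let $h=e^{\ii\varphi}$ and $\tilde h=e^{\ii\tilde\varphi}$ satisfy \eqref{eq:rel} with $q(\eta)=-\omega\eta$, where $\omega=-\beta\ne0$. Then $M_q\psi=\psi(\cdot+\ii\omega)$. Let $\Omega$ be the closed strip between $\R$ and $\R+\ii\omega$. Fix $\rho\in\T_1$ with $\int\rho=1$, and let $\rho_\epsilon(s)=\rho(s/\epsilon)/\epsilon$. The entire function $H_\epsilon=\rho_\epsilon*h$ is bounded on $\Omega$ by \eqref{eq:pw}, and
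$$
H_\epsilon(s+\ii\omega)=c^{-1}(\rho_\epsilon*\tilde h)(s).
$$
On the two boundary lines, the functions $H_\epsilon$ are thus bounded uniformly in $\epsilon$, and they converge locally uniformly to $h$ and $c^{-1}\tilde h$ as $\epsilon\to0$. By the three lines theorem, they are uniformly bounded on $\Omega$. The functions $e^{-z^2}H_\epsilon(z)$ converge uniformly on the boundary, hence on $\Omega$ by the maximum principle. We obtain a bounded continuous function $H$ on $\Omega$, holomorphic in the interior, with
$$
H(s)=h(s),\qquad H(s+\ii\omega)=c^{-1}\tilde h(s).
$$

\emph{Step 2: reflection.} Let $\lambda=\omega^{-1}\log|c|$ and $J(z)=e^{-\ii\lambda z}H(z)$. Then $J$ is bounded on $\Omega$ and has modulus one on both boundary lines, so $|J|\le1$ on $\Omega$. Repeated Schwarz reflection extends $J$ to a meromorphic function on $\C$ with
$$
J(\bar z)=1/\overline{J(z)},\qquad J(z+2\ii\omega)=J(z).
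$$
In particular $\varphi$ is real analytic, and the meromorphic function $p=J'/(\ii J)$ equals $\varphi'-\lambda$ on $\R$. If the line $s+\ii\R$ contains no pole of $p$, then
\begin{equation}\label{eq:U}
U_{p,s}(t):=\int_0^t\operatorname{Re}p(s+\ii\tau)\,d\tau
\end{equation}
equals $-\log|J(s+\ii t)|$. Hence $U_{p,s}$ is continuous, odd, periodic, and nonnegative for $t$ between $0$ and $\omega$.

\emph{Step 3: compactness.} Suppose that the lemma fails. Then there are functions $\varphi_r\in\mathcal V$, $r\in\mathbb N$, none of them linear, whose shifts $\omega_r$ all have the same sign and satisfy $|\omega_r|\to\infty$. Let $p_r$ be the corresponding meromorphic functions. None of them is zero. Since $p_r=\varphi_r'-\lambda_r$ on $\R$, their real span $\mathcal P$ has finite dimension. Fix a norm on $\mathcal P$. Along a subsequence, $p_r/\|p_r\|$ converges to some $p\in\mathcal P$ with $p\ne0$.

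For all but countably many $s\in\R$, the line $s+\ii\R$ contains no pole of any $p_r$. Fix such an $s$. For each $t$, formula \eqref{eq:U} defines a linear form on $\mathcal P$. Passing to the limit, $U:=U_{p,s}$ is nonnegative on a half-line. Moreover, $p$ is a finite linear combination of the $p_r$, so $U$ is a finite linear combination of continuous odd periodic functions. By Dirichlet's simultaneous approximation theorem, there are $\tau_j\to+\infty$ with $U(t\pm\tau_j)\to U(t)$ for every $t$. Therefore $U\ge0$ on all of $\R$. Being odd, $U$ vanishes identically.

Since $p$ is real on $\R$, we get $p(s)=U'(0)=0$. This holds for all but countably many $s$, so $p=0$, a contradiction.

\subsection{Proof of Lemma~\ref{lem:elim}}\label{app:elim}

Let $h,\tilde h$ be the two related functions on $\R^{m+1}$, and fix $\eta\in\spec A$. For $\Psi\in\T_{m+1}$, define
$$
\mu_\Psi(s)=\int_{\R^m}\Psi(-v,s+Z(v))\,B(v)\,dv,
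$$
and define $\tilde\mu_\Psi$ from $\tilde B,\tilde Z$ in the same way. By Fubini's theorem, both belong to $L^1(\R)$. A translation by $Z(v)$ in the last variable gives
\begin{align}
(\Psi*h)(0,s)&=(\mu_\Psi*A)(s),\label{eq:mu1}\\
\hat\mu_\Psi(\eta)&=\big(\Psi^\eta*(Be^{\ii\eta Z})\big)(0),\label{eq:mu2}
\end{align}
where $\Psi^\eta(v)=\int\Psi(v,s)e^{-\ii\eta s}ds$. The same formulas hold with tildes. The Fourier transform of $\Psi^\eta$ is $\hat\Psi(\cdot,\eta)$. Hence $\Psi\mapsto\Psi^\eta$ maps $\T_{m+1}$ onto $\T_m$, and $(M_q\Psi)^\eta=M_{q(\cdot,\eta)}\Psi^\eta$.

By \eqref{eq:rel} and \eqref{eq:mu1}, $\tilde\mu_\Psi*\tilde A=c\,\mu_{M_q\Psi}*A$ for every $\Psi$. Write this identity for $\Psi_1$ and convolve it with $\tilde\mu_{\Psi_2}$. Then exchange $\Psi_1$ and $\Psi_2$ and subtract. The terms containing $\tilde A$ cancel, which leaves
$$
\big(\tilde\mu_{\Psi_2}*\mu_{M_q\Psi_1}-\tilde\mu_{\Psi_1}*\mu_{M_q\Psi_2}\big)*A=0 .
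$$
By \eqref{eq:wiener}, the Fourier transform of the function in parentheses vanishes at $\eta$. By \eqref{eq:mu2}, this means that
$$
\tilde\ell(\psi_2)\,\ell(\psi_1)=\tilde\ell(\psi_1)\,\ell(\psi_2)\quad\text{for all }\psi_1,\psi_2\in\T_m,
$$
where
\begin{align*}
\ell(\psi)&=\big((M_{q(\cdot,\eta)}\psi)*(Be^{\ii\eta Z})\big)(0),\\
\tilde\ell(\psi)&=\big(\psi*(\tilde Be^{\ii\eta\tilde Z})\big)(0).
\end{align*}
Neither linear form is zero, because $\T_m$ is dense in $L^1(\R^m)$, $M_{q(\cdot,\eta)}$ is bijective, and $Be^{\ii\eta Z}$ and $\tilde Be^{\ii\eta\tilde Z}$ have modulus one. Hence $\tilde\ell=c'\ell$ for some $c'\ne0$. Applying this to all translates of $\psi$ gives the required relation.

\end{document}
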